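# Near-Minimax Online Active Learning under the Hinge Loss in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much an online linear classifier can gain by choosing which labels to request when nothing is assumed about how the data are generated. A sequence of $T$ examples in the unit ball of $\mathbb R^d$ is fixed in advance. Some vector of norm at most $B$ has cumulative hinge loss at most a known value $L$, and the learner may never request more than $Q\le T$ labels. Suppose that $B\ge2$, $d\ge\max\{B^2,\ln(eQ)\}$ and $B^2T/Q\le L\le T$. Learners that decide on a query before seeing the instance then have minimax hinge-loss regret $\Theta(B\sqrt{LT/Q})$, which random sampling attains. We give an improper, polynomial-time active learner with expected regret
$$O\big(B\sqrt L+BL/\sqrt Q+B\sqrt{d\log Q}\;T/Q\big).$$
The first two terms are optimal up to constants. If $\min\{d,LQ/T\}$ exceeds a constant multiple of $\log^6Q$, the better of this learner and random sampling is minimax optimal up to a factor $O(\log^6Q)$. In this range, and up to logarithmic factors, active querying therefore helps exactly when $d/Q\ll L/T\ll1$. The upper bound extends to kernels and multi-class problems. Both bounds extend to cost-sensitive classification.

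**Keywords** Online learning · Active learning · Hinge loss · Minimax regret · Cost-sensitive classification · Multi-class classification

## 1 Introduction

An online active learner predicts the label of every instance in a stream but pays to see only some of the labels. The best-known methods for linear classifiers query with a probability that decreases with the margin. Cesa-Bianchi et al. (2006) analyzed this rule for the Perceptron. Lu et al. (2016) combined it with Passive-Aggressive updates and treated binary, multi-class and cost-sensitive problems. In their experiments, the resulting PAA algorithms consistently outperform the same updates fed with an equal number of random labels.

The accompanying theorems do not address that comparison. They bound mistakes by the hinge loss of any linear classifier, on any sequence, but they do not count labels. Later analyses that do count labels for linear classifiers typically assume a noise model or a distribution of instances. This leaves a basic question: *on arbitrary streams, can an efficient active learner compete with the best linear classifier using far fewer labels than random sampling?*

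We answer it for regret under the hinge loss. Suppose the best vector of norm at most $B$ has average hinge loss at most $\beta$, and we want average regret $\varepsilon\ll\beta$ on a sufficiently long stream. For $d\ge B^2\ge4$, the required numbers of labels are
$$\underbrace{\Theta\Big(\frac{B^2\beta}{\varepsilon^2}\Big)}_{\text{best passive sampling}}\qquad\text{and}\qquad\underbrace{O\Big(\frac{B^2\beta^2}{\varepsilon^2}\Big)+\widetilde O\Big(\frac{B\sqrt d}{\varepsilon}\Big)}_{\text{our algorithm}}.$$
The leading term shrinks by the factor $\beta$ and contains no dimension, logarithm or disagreement coefficient. For example, with $B$ and $d$ fixed and $\beta=\sqrt\varepsilon$, the label count drops from order $\varepsilon^{-3/2}$ to $\widetilde O(\varepsilon^{-1})$.

The dependence on $\sqrt d$ is real. In the range given in the abstract, we prove that the corresponding regret term is necessary up to logarithmic factors, until it reaches the regret of random sampling. Consequently, under a hard label budget, no dimension-free regret bound in that range improves on random sampling by more than logarithmic factors.

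Our Audited Aggressive Active (AAA) algorithm lets a cheaply trained classifier propose a label. An *auditor*, trained on the same sparse sample, measures how much any linear classifier could gain if the proposal were wrong. The proposal is accepted to the extent that a running credit covers this amount. The remaining rounds go to a second classifier, which is sampled at its own rate. Their number is proportional to the loss of the proposer, however long the stream is. The main technical point is that the auditor's distribution is strongly log-concave. This allows a learning rate of order $\sqrt{d\log Q}/B$, and it also makes the algorithm efficient.

Section 2 discusses earlier work. Section 3 presents the algorithm and the upper and lower bounds for binary classification. Sections 4 and 5 treat multi-class and cost-sensitive classification, and Sect. 6 concludes. The work is theoretical and reports no experiments.

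## 2 Related work

Our results touch on online learning, online active learning and cost-sensitive classification.

### 2.1 Online learning

Updating on correct predictions of small margin is the idea behind the Perceptron with margin (Krauth and Mézard 1987) and Passive-Aggressive learning (Crammer et al. 2006). Our two linear classifiers use a fixed-step update of this kind. We analyze it with the scaled comparator used by Cesa-Bianchi et al. (2006) and Lu et al. (2016).

The auditor runs exponential weights with a Gaussian prior. Its log-determinant analysis follows Kakade and Ng (2004), and Foster et al. (2018) used log-concave sampling to implement a similar improper learner. The auditor's score, a mean plus a multiple of a standard deviation, resembles the constraint of confidence-weighted learning (Crammer et al. 2008). The credit is a fractional betting scheme, related to those of Sani et al. (2014) and Orabona and Pál (2016). Neu and Zhivotovskiy (2020) and van der Hoeven (2020) obtained fast rates by letting abstention or a surrogate gap absorb the second-order term of the regret.

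### 2.2 Online active learning

Cesa-Bianchi et al. (2005) determined the worst-case regret of label-efficient prediction with experts. Their small-loss bound for random sampling scales as $\sqrt{LT/Q}$. The selective samplers of Cesa-Bianchi et al. (2006), Lu et al. (2016) and van der Hoeven et al. (2022) have worst-case loss guarantees, with label counts that depend on the run. Explicit label bounds are known for well-specified label probabilities (Dekel et al. 2012; Sekhari et al. 2023), a gap between experts (Castro et al. 2023), and i.i.d. streams (Hanneke and Yang 2021). Cui et al. (2026) study query schedules for linear classifiers under Gaussian design.

The closest result in spirit is due to Hanneke (2025). For i.i.d. data and the zero-one loss, he showed that active learning improves the leading term of passive sample complexity by the best error rate, for every VC class. His algorithm also isolates a small region for dense sampling, and we owe that general strategy to him. His theorem does not cover adversarial sequences or give a polynomial-time learner for halfspaces. The $B\sqrt d$ term has no counterpart in it.

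Efficient active learners without distributional assumptions exist for $\ell_1$ regression (Chen and Dereziński 2021; Parulekar et al. 2021), including in streams (Chen et al. 2022). They rely on the loss being a norm of the residual, which the hinge loss is not.

Our first lower bound adapts the noisy-label arguments of Kääriäinen (2006) and Beygelzimer et al. (2009). The second is inspired by the hardness of finding rare positives of a halfspace (Diakonikolas et al. 2024). It uses a moment argument related to extractor-based lower bounds (Garg et al. 2018).

### 2.3 Cost-sensitive classification

Wang et al. (2014) and Lu et al. (2016) bound weighted mistakes and balanced accuracy through cost-sensitive hinge losses. We weight the hinge loss by the class cost. The rejection sampling of Zadrozny et al. (2003) then reduces the problem to unit costs.

## 3 Audited Aggressive Active learning

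### 3.1 Problem formulation and background review

A sequence $(\mathbf x_t,y_t)_{t\le T}$ with $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|\le1$ and $y_t\in\{-1,+1\}$ is fixed in advance. On round $t$ the learner sees $\mathbf x_t$, outputs a score $p_t$, and may then query $y_t$. It suffers the hinge loss $(1-y_tp_t)_+$ whether or not it queries.

Scores need not be linear in $\mathbf x_t$. Clipping never increases the loss, so we take $p_t\in[-1,1]$. Write
$$\ell_t(\mathbf u)=(1-y_t\mathbf u\cdot\mathbf x_t)_+,\qquad L(\mathbf u)=\sum_t\ell_t(\mathbf u),\qquad L^*=\min_{\|\mathbf u\|\le B}L(\mathbf u),\qquad \widehat L=\sum_t(1-y_tp_t).$$
The *regret* is $\mathbb E\widehat L-L^*$.

Predicting $+1$ with probability $(1+p_t)/2$ makes $\mathbb E\widehat L/2$ mistakes in expectation. A regret bound is thus a mistake bound with coefficient $1/2$ on the comparator's hinge loss. Uniformly random labels and $\mathbf u=\mathbf 0$ show that this coefficient cannot be lowered. The corresponding coefficient in Theorem 2 of Lu et al. (2016) exceeds one.

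A learner has *budget* $Q$ if it never makes more than $Q$ queries. It is *passive* if it decides whether to query $y_t$ before seeing $\mathbf x_t$; the decision may depend on all earlier observations. Let $V$ be the infimum, over learners with budget $Q$, of the largest regret on sequences with $L^*\le L$. Let $V^{\rm pass}$ be the same quantity for passive learners. Throughout, $\Lambda=\lceil\ln(eQ)\rceil$, and all implied constants are universal.

We use the following aggressive update, with step $\eta>0$ and weight $\omega_t\in[0,1]$:
$$\mathbf w_{t+1}=\mathbf w_t+\eta\,\omega_t\,y_t\mathbf x_t\,\mathbb I_{(\ell_t(\mathbf w_t)>0)},\qquad \mathbf w_1=\mathbf 0.\tag{1}$$

The dimension enters our bounds only through the *effective dimension*
$$d_{\rm eff}(n)=\inf_{\delta>0}\Big\{n\delta+\ln\det\Big(I+\frac n\delta S\Big)\Big\},\qquad S=\frac1T\sum_t\mathbf x_t\mathbf x_t^\top .$$
It is nondecreasing in $n$. Taking $\delta=1/n$ gives $d_{\rm eff}(n)\le2d\ln(en)$ for $n\ge1$.

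### 3.2 The AAA algorithm

The algorithm keeps a proposer $\mathbf v_t$, a fallback classifier $\mathbf w_t$, a credit $W_t>0$, and an auditor's density $\pi_t$ on $\mathbb R^d$.

The proposed label is $a_t=\operatorname{sign}(\mathbf v_t\cdot\mathbf x_t)$, with $\operatorname{sign}(0)=1$. Let $m_t$ and $\tau_t$ be the mean and standard deviation of
$$s_t(\mathbf z)=1-a_t\,\mathbf z\cdot\mathbf x_t,\qquad\mathbf z\sim\pi_t .$$
The algorithm computes any number $\tilde g_t$ satisfying
$$m_t+\tau_t/32\ \le\ \tilde g_t\ \le\ m_t+3\tau_t/16,\tag{2}$$
such as $m_t+\tau_t/10$. The *stake* $g_t$ is $\tilde g_t$ clipped to $[0,2]$. The proposal receives the largest weight $\kappa_t\le1$ that puts at most half of the credit at stake. We call a round *open* if $\kappa_t<1$.

**Algorithm 1** Audited Aggressive Active learning (**AAA**)

> **INPUT:** rates $q,q'\in(0,1]$, step $\eta\in(0,2]$, width $\sigma>0$.
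>
> **INITIALIZATION:** $\mathbf v_1=\mathbf w_1=\mathbf 0$, $W_1=5$, $\pi_1=N(\mathbf 0,\sigma^2I)$, $\lambda=1/(32\sigma)$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Observe $\mathbf x_t$ and compute $a_t$ and $g_t$.
> 2. Set $\kappa_t=\min\{1,W_t/(2g_t)\}$, with $\kappa_t=1$ if $g_t=0$.
> 3. Output $p_t=\kappa_ta_t+(1-\kappa_t)\operatorname{clip}_{[-1,1]}(\mathbf w_t\cdot\mathbf x_t)$.
> 4. Draw independent Bernoulli variables $Z_t$ and $Z'_t$ with means $q$ and $q'$.
> 5. If $Z_t=1$ (an *audit*), query $y_t$ and:
>    - update $\mathbf v_t$ by (1) with step $2$ and weight $1$;
>    - set $\pi_{t+1}(\mathbf z)\propto\pi_t(\mathbf z)\exp(-\lambda\kappa_t\ell_t(\mathbf z))$;
>    - set $W_{t+1}=W_t-\kappa_tg_t$ if $a_t\ne y_t$, and $W_{t+1}=W_t+\kappa_tg_t/2$ otherwise.
> 6. If $Z'_t=1$ and $\kappa_t<1$, query $y_t$ and update $\mathbf w_t$ by (1) with step $\eta$ and weight $1-\kappa_t$.
>
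> **end for** (quantities that are not updated carry over)

### 3.3 Analysis of regret and label bounds for the AAA algorithm

The analysis rests on three lemmas. The first is the standard bound for update (1).

**Lemma 1** *Let $\alpha=1+\eta/2$. For all examples, weights and $\mathbf u$, update (1) satisfies*
$$\sum_t\omega_t\big(\ell_t(\mathbf w_t)-\alpha\ell_t(\mathbf u)\big)\le\frac{\alpha^2\|\mathbf u\|^2}{2\eta}.$$

The second lemma exploits the kink of the hinge loss. Whatever the auditor gains from a wrong proposal, it loses at least half as much from a correct one.

**Lemma 2** *Let $s$ be a log-concave real random variable with mean $m$ and standard deviation $\tau\le\sigma$. Let $\lambda=1/(32\sigma)$ and $\kappa\in[0,1]$. Let $g$ be obtained by clipping a number in $[m+\tau/32,\ m+3\tau/16]$ to $[0,2]$. Then*
$$\frac1\lambda\ln\mathbb E\,e^{\lambda\kappa\min\{s,2\}}\le\kappa g,\qquad\frac1\lambda\ln\mathbb E\,e^{-\lambda\kappa s_+}\le-\frac{\kappa g}2 .$$

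Both lemmas are proved in Appendix 1. The third describes the audited rounds and holds for every outcome of the coins.

**Lemma 3** *Let $A=\{t:Z_t=1\}$, $M=\sum_{t\in A}\mathbf x_t\mathbf x_t^\top$ and $r_t(\mathbf u)=(1-y_ta_t)-\ell_t(\mathbf u)$. For every $\mathbf u$ and $\delta>0$,*
$$\sum_{t\in A}\kappa_tr_t(\mathbf u)\le5+\frac{16\|\mathbf u\|^2}\sigma+17\sigma\Big(|A|\delta+\ln\det(I+M/\delta)\Big),\tag{3}$$
$$\sum_{t\in A}\mathbb I_{(\kappa_t<1)}\le5\Big(2\sum_{t\in A}\ell_t(\mathbf u)+\|\mathbf u\|^2\Big).\tag{4}$$

*Proof* Define
$$\Phi_t=\frac1\lambda\ln\mathbb E_{\mathbf z\sim\pi_1}\exp\Big(\lambda\sum_{i\in A,\,i<t}\kappa_ir_i(\mathbf z)\Big).$$
On an audit, $\Phi_{t+1}-\Phi_t=\lambda^{-1}\ln\mathbb E_{\pi_t}e^{\lambda\kappa_tr_t}$. We have $r_t=\min\{s_t,2\}$ if $a_t\ne y_t$, and $r_t=-(s_t)_+$ if $a_t=y_t$.

The density $\pi_t$ is the product of $N(\mathbf 0,\sigma^2I)$ and a log-concave function. Its one-dimensional marginals are therefore log-concave, and its covariance is at most $\sigma^2I$ (Brascamp and Lieb 1976). Hence $\tau_t\le\sigma$, and Lemma 2 shows that $\Phi_t+W_t$ never increases. Since $W_{t+1}\ge W_t/2>0$, it follows that $\Phi_{T+1}\le5$.

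Let $\nu=N(\mathbf u,\Sigma)$ with $\Sigma=\sigma^2(I+M/\delta)^{-1}$, and put $G=\ln\det(I+M/\delta)$. The variational formula for relative entropy gives
$$\mathbb E_\nu\sum_{t\in A}\kappa_tr_t(\mathbf z)\le5+\frac{\mathrm{KL}(\nu\|\pi_1)}\lambda\le5+32\sigma\Big(\frac{\|\mathbf u\|^2}{2\sigma^2}+\frac G2\Big).$$
The hinge is 1-Lipschitz. Replacing $\mathbf z$ by $\mathbf u$ therefore changes the left side by at most
$$\sum_{t\in A}\sqrt{\mathbf x_t^\top\Sigma\mathbf x_t}\le\sqrt{|A|\operatorname{tr}(M\Sigma)}\le\sigma\sqrt{|A|\delta G}\le\frac\sigma2\big(|A|\delta+G\big).\tag{5}$$
The middle step applies $b/(1+b)\le\ln(1+b)$ to the eigenvalues of $M/\delta$. This proves (3).

For (4), let $E$ be the number of audits with $a_t\ne y_t$. Lemma 1 with step $2$ gives $E\le2\sum_{t\in A}\ell_t(\mathbf u)+\|\mathbf u\|^2$.

Consider $\ln\min\{W_t,5\}$, which starts at its maximum. A wrong audited proposal lowers it by at most $\ln2$, and a correct one never lowers it. On an open audit with a correct proposal, $W_t<2g_t\le4$ and $W_{t+1}=5W_t/4$, so it rises by $\ln(5/4)$. There are thus at most $E\ln2/\ln(5/4)\le4E$ such audits, and at most $5E$ open audits in total. □

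Our first theorem holds for any parameters and any comparator.

**Theorem 1** *For every sequence and every $\mathbf u\in\mathbb R^d$, the AAA algorithm satisfies*
$$\mathbb E\widehat L\le\Big(1+\frac\eta2\Big)L(\mathbf u)+\frac1q\Big(5+\frac{16\|\mathbf u\|^2}\sigma+17\sigma\,d_{\rm eff}(qT)\Big)+\frac{2\|\mathbf u\|^2}{\eta q'}.$$
*Its expected number of queries is at most $qT+q'\big(10L(\mathbf u)+5\|\mathbf u\|^2/q\big)$.*

*Proof* With $\alpha=1+\eta/2\le2$, step 3 gives
$$(1-y_tp_t)-\alpha\ell_t(\mathbf u)\le\kappa_tr_t(\mathbf u)+(1-\kappa_t)\big(\ell_t(\mathbf w_t)-\alpha\ell_t(\mathbf u)\big).\tag{6}$$
If $f_t$ is determined before the coins of round $t$ are drawn, then
$$\mathbb E\sum_tf_t=\frac1q\,\mathbb E\sum_tZ_tf_t=\frac1{q'}\,\mathbb E\sum_tZ'_tf_t.\tag{7}$$
Apply the first identity and (3) to the first term on the right of (6). We have $\mathbb E|A|=qT$ and, by concavity, $\mathbb E\ln\det(I+M/\delta)\le\ln\det(I+qTS/\delta)$. Optimizing $\delta$ gives the middle term of the bound.

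Apply the second identity and Lemma 1 to the other term of (6). This gives the last term of the bound.

Finally, (4) and (7) bound the expected number of open rounds by $10L(\mathbf u)+5\|\mathbf u\|^2/q$. Step 6 queries each of them with probability $q'$. □

The step $\eta$, which controls the excess factor on $L(\mathbf u)$, interacts only with $q'$. That rate is paid only on open rounds. We now tune the parameters and enforce a hard budget.

**Theorem 2** *Let $1\le B^2\le Q\le T$. Suppose the learner is given $L\ge L^*$ and $D\ge\max\{d_{\rm eff}(Q),B^2,\Lambda^2\}$. Put $R=B\sqrt D\,T/Q$ and $H=L+R$, and run AAA with*
$$q=\frac Q{8T},\qquad q'=\min\Big\{1,\frac Q{3328H}\Big\},\qquad\eta=\frac B{\sqrt{\min\{H,Q\}}},\qquad\sigma=\frac B{\sqrt D}.$$
*If a query would exceed the budget, omit it and output $0$ from then on. This learner has budget $Q$ and regret*
$$O\Big(B\sqrt L+\frac{BL}{\sqrt Q}+\frac{B\sqrt D\,T}Q\Big).$$
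*If $d\ge\max\{B^2,\Lambda\}$, the choice $D=2d\Lambda$ is valid for every sequence.*

*Proof* Since $H\ge R\ge B^2$, we have $\eta\le1$. Let $\mathbf u$ attain $L^*$. Without the cap, Theorem 1 gives regret $O(R+BH/\sqrt{\min\{H,Q\}})$. Moreover,
$$\frac{BH}{\sqrt{\min\{H,Q\}}}\le B\sqrt H+\frac{BH}{\sqrt Q}\le B\sqrt L+\frac{BL}{\sqrt Q}+2R .$$

It remains to account for the cap. Let $X_t$ be fresh Bernoulli variables with means $q_t$, and let $f_t\in[0,b]$ be predictable. Each of the inequalities
$$\sum_tX_tf_t\le2\sum_tq_tf_t+bz,\qquad\sum_tq_tf_t\le2\sum_tX_tf_t+2bz\tag{8}$$
fails with probability at most $e^{-z}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{X_tf_t/b}\le e^{2q_tf_t/b}$ and $\mathbb Ee^{-X_tf_t/b}\le e^{-q_tf_t/(2b)}$.

Let $N_{\rm o}$ count the open rounds of the uncapped run. Take $z=\Lambda$. Apply the first inequality to $\ell_t(\mathbf u)\le2B$ and the second to $\mathbb I_{(\kappa_t<1)}$. Together with (4), they give
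$$qN_{\rm o}\le40qL+40B\Lambda+10B^2+2\Lambda\le40qL+52B\sqrt D .\tag{9}$$
Thus $N_{\rm o}\le416H$. Two further uses of the first inequality, with $z=Q/4$, bound the queries of step 5 by $Q/2$ and those of step 6 by $Q/2$.

The cap is therefore triggered with probability at most $2e^{-\Lambda}+2e^{-Q/4}\le4/Q$. It adds at most $4T/Q\le4R$ to the expected loss. □

**Proposition 1** *In the real-arithmetic model, the learner of Theorem 2 has a randomized implementation with the same guarantees that takes $O(d^2)$ time per round and $\operatorname{poly}(d,Q)$ additional time per audit.*

The proof is in Appendix 2. Only the mean and covariance of $\pi_t$ are needed, to constant relative accuracy.

*Remark* Theorems 1 and 2 also hold in a Hilbert space. With exact moments the algorithm depends only on inner products, so it can be analyzed in the span of the sequence. If all instances lie within distance $\delta$ of a $j$-dimensional subspace, the eigenvalues of $S$ after the first $j$ sum to at most $\delta^2$. Then $d_{\rm eff}(Q)\le2Q\delta+j\ln(1+Q/\delta)$. One may therefore take $D=o(Q)$ for any continuous kernel bounded by one on a compact domain. For fixed $B$ and $\beta>0$ with $L=\beta T\ge Q$, the regret is then $O(B\beta T/\sqrt Q)$ for all large $Q$.

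The online result also yields an efficient, distribution-free active learner for i.i.d. data.

**Corollary 1** *Let $d\ge B^2\ge1$ and $0<\varepsilon\le\beta\le1$ be given. Suppose the examples are i.i.d. in the unit ball and $\mathbf u$ has norm at most $B$ and hinge risk at most $\beta$. In time $\operatorname{poly}(d,1/\varepsilon)$ one can output a score function whose expected hinge risk exceeds that of $\mathbf u$ by at most $\varepsilon$. The expected number of labels is*
$$O\Big(\frac{B^2\beta^2}{\varepsilon^2}+\frac{B\sqrt{d\ln(2d/\varepsilon)}}\varepsilon\Big).$$

*Proof* Put $n=\lceil CB\sqrt{d\ln(2d/\varepsilon)}/\varepsilon\rceil$ for a large constant $C$. Put $n'=\lceil12B^2\beta/\varepsilon^2\rceil$ and $T=\max\{n,n'\}$. Run AAA with $q=n/T$, $q'=n'/T$, $\eta=\varepsilon/(2\beta)$ and $\sigma=B/\sqrt{2d\ln(en)}$, and average its $T$ score functions.

The $t$th score function is independent of the $t$th example. Theorem 1 therefore bounds the excess risk by $\varepsilon/4+\varepsilon/3+\varepsilon/3$. It bounds the labels by $n+10\beta n'+5B^2n'/n\le n+15\beta n'$. Implement the auditor as in Appendix 2, with total failure probability at most $\varepsilon/(24T)$. This adds at most $\varepsilon/12$ to the risk and one to the label count. □

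### 3.4 Lower bounds and the minimax regret

**Theorem 3** *Let $B\ge2$, $d\ge\max\{B^2,\Lambda\}$, $Q\le T$ and $B^2T/Q\le L\le T$. Put $K=\min\{d,LQ/T\}$. There are universal constants $c,C,C_0>0$ for which the following hold.*

1. *Passive learners satisfy $cB\sqrt{LT/Q}\le V^{\rm pass}\le CB\sqrt{LT/Q}$.*
2. *Active learners satisfy*
$$c\Big(B\sqrt L+\frac{BL}{\sqrt Q}\Big)\le V\le C\Big(B\sqrt L+\frac{BL}{\sqrt Q}+\frac{B\sqrt{K\Lambda}\,T}Q\Big).$$
3. *If also $K\ge C_0\Lambda^6$, then $V\ge cB\sqrt K\,T/(Q\Lambda^{11/2})$.*

*The upper bounds are attained in polynomial time. The lower bounds hold regardless of running time.*

*Proof* For passive learning, apply (1) with weight one to a random sample of rate $q=Q/(4T)$, and cap the queries as in Theorem 2. By Lemma 1, (7) and (8), the regret is at most
$$\frac{\eta L}2+\frac{2B^2}{\eta q}+Te^{-Q/2}.$$
With $\eta=B\sqrt{T/(LQ)}\le1$, this is $O(B\sqrt{LT/Q})$.

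If $K=LQ/T$, that quantity equals $O(B\sqrt K\,T/Q)$. If $K=d$, use Theorem 2 with $D=2d\Lambda$. This proves both upper bounds. The lower bounds are the case $\rho=1$ of Lemmas 4 and 5 in Appendices 3 and 4. □

*Remark* Apart from the full-information term $B\sqrt L$, the ratio of the active bound to the passive one is
$$O\Big(\sqrt{L/T}+\sqrt{d\Lambda T/(LQ)}\Big).$$
The full-information term contributes $\sqrt{Q/T}$, so a large gain also requires labels to be scarce, that is, $Q\ll T$. The condition $d/Q\ll L/T\ll1$ in the abstract is to be read with this proviso. The quantity $LQ/T$ is the loss that a random sample of $Q$ examples would contain. When it lies between $C_0\Lambda^6$ and $d$, part 3 shows that random sampling is already optimal up to $O(\Lambda^{11/2})$. The proof of part 3 uses the hard budget, and we do not claim it for budgets that hold only in expectation.

## 4 Extension to multi-class online classification

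### 4.1 Problem formulation and background review

Let the labels be $1,\dots,k$, and let $\phi(\mathbf x,y)\in\mathbb R^d$ be a joint feature map. Assume that $\psi_t(i,j)=\phi(\mathbf x_t,i)-\phi(\mathbf x_t,j)$ has norm at most one. The multi-prototype model corresponds to $\phi(\mathbf x,y)=\mathbf x\otimes\mathbf e_y/\sqrt2$.

The learner outputs a score vector $\mathbf p_t\in\mathbb R^k$ and suffers $h(\mathbf p_t,y_t)$, where
$$h(\mathbf p,y)=\max_{j\ne y}(1-p_y+p_j)_+ .$$
Write $\mathbf f_t(\mathbf u)=(\mathbf u\cdot\phi(\mathbf x_t,j))_{j\le k}$ and $\ell_t(\mathbf u)=h(\mathbf f_t(\mathbf u),y_t)$. In the definitions of $S$ and $M$, replace $\mathbf x_t\mathbf x_t^\top$ by
$$X_t=\sum_{j\ne y_t}\psi_t(y_t,j)\psi_t(y_t,j)^\top.$$
Then $d_{\rm eff}(Q)\le1+d\ln(1+kQ^2)$.

### 4.2 The multi-class AAA algorithm

We make four changes to Algorithm 1.

- In (1), replace $y_t\mathbf x_t$ by $\psi_t(y_t,j)$, where $j$ is the highest-scoring incorrect class for the vector being updated.
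- Let $a_t$ be a highest-scoring class under $\mathbf v_t$.
- For each $j\ne a_t$, compute a stake from $s_{t,j}(\mathbf z)=1-\mathbf z\cdot\psi_t(a_t,j)$ as in (2). Let $g_t$ be the largest of these stakes.
- Output $\mathbf p_t=\kappa_t\mathbf e_{a_t}+(1-\kappa_t)\mathbf f_t(\mathbf w_t)$.

### 4.3 Analysis of regret and label bounds

**Theorem 4** *With these definitions, the regret and query bounds of Theorems 1 and 2, expressed through $d_{\rm eff}$ and $D$, hold for the multi-class algorithm. The number of classes enters only through $d_{\rm eff}$.*

*Proof* On an update with direction $\psi$, we have $\ell_t(\mathbf w_t)=1-\mathbf w_t\cdot\psi$ and $\ell_t(\mathbf u)\ge1-\mathbf u\cdot\psi$. These are the only properties of the loss used in Lemma 1. A wrong proposal still has $\ell_t(\mathbf v_t)\ge1$.

The score $\mathbf e_{a_t}$ has loss $2\,\mathbb I_{(a_t\ne y_t)}$, so put $r_t=2\,\mathbb I_{(a_t\ne y_t)}-\ell_t$. If $a_t\ne y_t$, then $r_t\le\min\{s_{t,y_t},2\}$. If $a_t=y_t$, then $r_t\le-(s_{t,j})_+$ for every $j\ne a_t$, including the class with the largest stake. The losses are convex, so Lemma 2 applies and $\Phi_t+W_t$ never increases.

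Next, $|\ell_t(\mathbf z)-\ell_t(\mathbf u)|^2\le(\mathbf z-\mathbf u)^\top X_t(\mathbf z-\mathbf u)$. Hence (5) holds with $\operatorname{tr}(X_t\Sigma)$ in place of $\mathbf x_t^\top\Sigma\mathbf x_t$, and Lemma 3 follows.

Convexity of $h$ gives (6) with $h(\mathbf p_t,y_t)$ as the learner's loss. Finally, $\ell_t(\mathbf u)\le1+\|\mathbf u\|$ and the zero score has loss one. The proofs of both theorems now apply as written. □

## 5 Extension to cost-sensitive online classification

### 5.1 Problem formulation and background review

Return to binary labels. Let $c_t=\rho\ge1$ for a positive example and $c_t=1$ for a negative one. Weight round $t$ by $c_t$ in $L(\mathbf u)$, $L^*$ and $\widehat L$, and write $V_\rho$ and $V_\rho^{\rm pass}$ for the minimax regrets.

The randomized predictions have expected misclassification cost $\mathbb E\widehat L/2$. If there are $T_p$ positives and $T_n\ge T_p$ negatives and $\rho=T_n/T_p$, their expected balanced accuracy is $1-\mathbb E\widehat L/(4T_n)$.

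### 5.2 The cost-sensitive AAA algorithm

Predict and query as in Algorithm 1. After receiving a label, draw an independent Bernoulli variable $U_t$ with mean $c_t/\rho$. Perform the updates in steps 5 and 6 only if $U_t=1$.

### 5.3 Analysis of regret bounds

**Theorem 5** *Let $B\ge2$, $d\ge\max\{B^2,\Lambda\}$, $Q\le T$ and $\rho B^2T/Q\le L\le T$. Put $K=\min\{d,LQ/(\rho T)\}$. Then $V_\rho^{\rm pass}=\Theta(B\sqrt{\rho LT/Q})$ and*
$$c\Big(B\sqrt{\rho L}+BL\sqrt{\frac\rho Q}\Big)\le V_\rho\le C\Big(B\sqrt{\rho L}+BL\sqrt{\frac\rho Q}+\frac{\rho B\sqrt{K\Lambda}\,T}Q\Big).$$
*If $K\ge C_0\Lambda^6$, then also $V_\rho\ge c\rho B\sqrt K\,T/(Q\Lambda^{11/2})$. The upper bounds are attained in polynomial time.*

*Proof* Lemmas 1 and 3 hold on the rounds where updates are performed. Identity (7) becomes
$$\mathbb E\sum_tc_tf_t=\frac\rho q\,\mathbb E\sum_tZ_tU_tf_t=\frac\rho{q'}\,\mathbb E\sum_tZ'_tU_tf_t .$$
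The loss bound of Theorem 1 therefore holds with its last two terms multiplied by $\rho$.

Use the tuning of Theorem 2 with $D=2d\Lambda$, $R=\rho B\sqrt D\,T/Q$, $H=L+R$ and $\eta=B\sqrt{\rho/\min\{H,Q\}}$. Both $R$ and $Q$ are at least $\rho B^2$, so $\eta\le1$. The uncapped regret is
$$O\big(R+B\sqrt{\rho H}+BH\sqrt{\rho/Q}\big)=O\big(R+B\sqrt{\rho L}+BL\sqrt{\rho/Q}\big).$$

Apply (8) with $X_t=Z_tU_t$ and $q_t=qc_t/\rho$. Since $c_t\ge1$, this gives (9) with $q/\rho$ in place of $q$, so again $N_{\rm o}\le416H$. The cap is triggered with probability at most $4/Q$ and costs at most $4\rho T/Q$ in expectation.

The same rejection step, applied to the passive learner with $\eta=B\sqrt{\rho T/(LQ)}$, gives regret $O(B\sqrt{\rho LT/Q})$. This covers the case $K=LQ/(\rho T)$. The lower bounds are Lemmas 4 and 5. □

## 6 Conclusions

An efficient active learner can need polynomially fewer labels than every passive learner to reach a given hinge-loss regret on arbitrary streams. Our algorithm certifies most predictions with a sparse random sample and concentrates its other queries on a set of rounds whose size is governed by the best classifier's loss. In the range of Theorem 3, its leading terms are optimal. Its dimension-dependent term is necessary up to logarithmic factors until random sampling becomes as good.

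The tuned bounds require an upper bound on the best loss, and the learner is improper. We leave open the exact logarithmic factors, the minimax regret for $d<B^2$, and whether an auditor with closed-form updates can reach the $B\sqrt d$ rate.

## Appendix 1: Proofs of Lemmas 1 and 2

*Proof of Lemma 1* If $\ell_t(\mathbf w_t)>0$, then $y_t\mathbf w_t\cdot\mathbf x_t=1-\ell_t(\mathbf w_t)$ and $y_t\mathbf u\cdot\mathbf x_t\ge1-\ell_t(\mathbf u)$. Therefore
$$\begin{aligned}\|\mathbf w_t-\alpha\mathbf u\|^2-\|\mathbf w_{t+1}-\alpha\mathbf u\|^2&\ge2\eta\omega_t\Big(\alpha-\alpha\ell_t(\mathbf u)-1+\ell_t(\mathbf w_t)-\frac\eta2\Big)\\&=2\eta\omega_t\big(\ell_t(\mathbf w_t)-\alpha\ell_t(\mathbf u)\big).\end{aligned}$$
If $\ell_t(\mathbf w_t)=0$, the left side is zero and the last expression is nonpositive. Summing over $t$ proves the lemma. □

*Proof of Lemma 2* The case $\tau=0$ is immediate. Otherwise $\xi=(s-m)/\tau$ is log-concave with mean zero and variance one. Such a variable has density at most one and satisfies $\Pr(|\xi|>z)\le e^{1-z}$ (Lovász and Vempala 2007, Lemmas 5.5 and 5.7).

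The density bound gives $\Pr(|s|\le z)\le2z/\tau$. Hence $\mathbb E|s|\ge\tau/4$ and
$$\mathbb Es_+=\tfrac12\big(m+\mathbb E|s|\big)\ge m/2+\tau/8.\tag{10}$$

The tail bound gives $\mathbb E|\xi|^j\le e\,j!$. Let $f$ be 1-Lipschitz, and put $Y=f(s)-f(m)$ and $b=\lambda\kappa\tau\le1/32$. Since $|Y|\le\tau|\xi|$, expanding the exponential yields
$$\ln\mathbb Ee^{\lambda\kappa Y}\le\lambda\kappa\,\mathbb EY+\frac{b^2}2+\frac{eb^3}{1-b}\le\lambda\kappa\,\mathbb EY+b^2 .$$
It follows that
$$\frac1\lambda\ln\mathbb Ee^{\lambda\kappa f(s)}\le\kappa\big(\mathbb Ef(s)+\tau/32\big).\tag{11}$$

Taking $f(s)=s$ in (11) shows that the first quantity in the lemma is at most $\kappa(m+\tau/32)$. It is also at most $2\kappa$, so it is at most $\kappa g$.

Taking $f(s)=-s_+$ and using (10) shows that the second quantity is at most $-\frac\kappa2(m+3\tau/16)$. It is also nonpositive, so it is at most $-\kappa g/2$. □

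## Appendix 2: Proof of Proposition 1

After the substitution $\mathbf z=\sigma\boldsymbol\xi$, the density $\pi_t$ is proportional to $\exp(-\|\boldsymbol\xi\|^2/2-f(\boldsymbol\xi))$. Here $f$ is convex and $Q$-Lipschitz, and it can be evaluated in $O(dQ)$ time. The mode lies within distance $Q$ of the origin, and the covariance is at most $I$. The density varies by at most a constant factor on the ball of radius $1/Q$ around the mode.

These bounds make the log-concave sampling algorithms of Lovász and Vempala (2007) applicable. They produce a sample within total variation distance $\zeta$ in time $\operatorname{poly}(d,Q,1/\zeta)$.

Standardized log-concave marginals have bounded fourth moments. Apply Chebyshev's inequality in coordinates where the covariance is $I$. It shows that $\operatorname{poly}(d,1/\zeta)$ samples give, with probability $1-\zeta$, an empirical mean and covariance that are accurate in all directions at once, in the following sense:

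- each directional mean is within $1/32$ of a standard deviation of its true value;
- each directional standard deviation is within a factor $1\pm1/4$ of its true value.

The resulting estimate of $m_t+\tau_t/10$ has error at most $\tau_t/32+\tau_t/40<\tau_t/16$. It therefore satisfies (2), and computing it takes $O(d^2)$ time.

The estimates are renewed only after an audit. Take $\zeta=Q^{-2}$, with the sampler's error small enough for each whole batch of samples. Couple the run with one that substitutes exact moments whenever an estimate is inaccurate. Theorem 2 applies to that run, and the two runs differ with probability $O(1/Q)$. This adds $O(T/Q)$ to the regret, or $O(\rho T/Q)$ with costs. The cap enforces the budget in either case. □

## Appendix 3: The lower bound from noisy labels

Both lower bounds use the costs of Sect. 5.

**Lemma 4** *Under the assumptions of Theorem 5,*
$$V_\rho\ge\frac{BL}{512}\sqrt{\frac\rho{\min\{Q,L\}}},\qquad V_\rho^{\rm pass}\ge\frac B{512}\sqrt{\frac{\rho LT}Q}.$$

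*Proof* Put $b=\lfloor B^2/2\rfloor$, $n_0=\lfloor L/(2b)\rfloor$ and $n=\lfloor T/b\rfloor$. Then $b\ge B^2/4$, $n_0\ge1$, $bn_0\ge L/4$ and $n_0/n\le L/T$.

Let $\bar Q=\min\{Q,L\}$ for an active learner and $\bar Q=LQ/T$ for a passive one. In both cases $\bar Q\ge\rho b$. Set $\Delta=\frac1{16}\sqrt{\rho b/\bar Q}$.

Draw independent uniform signs $\theta_1,\dots,\theta_b$, and form $b$ blocks of $n$ rounds. Within each block, mark rounds as *hard* independently with probability $n_0/n$, stopping once $n_0$ are marked. A hard round of block $i$ presents $\mathbf e_i$, with an independent label that is positive with probability $(1+\Delta\theta_i)/(\rho+1)$. Every other round presents $(\mathbf e_0,+1)$.

The vector $\mathbf e_0+\sum_i\mathbf e_i$ has norm at most $B$ and loss at most $2bn_0\le L$. Every resulting sequence is therefore admissible.

Let $N_i$ count the hard rounds of block $i$, and let $Q_i$ count the queries on them. If $X$ is binomial with parameters $n$ and $n_0/n$, then
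$$\mathbb EN_i=n_0-\tfrac12\mathbb E|X-n_0|\ge n_0-\tfrac12\sqrt{n_0}\ge n_0/2.$$
Also $\sum_i\mathbb EQ_i\le\bar Q$. For an active learner this holds because there are at most $Q$ queries and at most $L$ hard rounds. For a passive learner, each query falls on a hard round with conditional probability at most $L/T$.

Compare the learner with $\mathbf e_0+\sum_i\theta_i\mathbf e_i$. On a hard round of block $i$ we have $\mathbb E[c_ty_t\mid\theta]=\Delta\theta_i$, so the conditional expected excess loss is $\Delta(1-\theta_ip_t)$. On other rounds the excess is nonnegative. Let $P_i\in[-n_0,n_0]$ be the sum of the scores on the hard rounds of block $i$. The average regret is at least
$$\Delta\sum_i\big(\mathbb EN_i-\mathbb E[\theta_iP_i]\big).$$

Fix the other signs. Let $\mathrm{TV}_i$ be the total variation distance between the learner's transcripts under $\theta_i=1$ and $\theta_i=-1$. Conditionally, $\mathbb E[\theta_iP_i]\le n_0\mathrm{TV}_i$.

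Only queried hard labels in block $i$ distinguish the two laws. Bounding relative entropy by the $\chi^2$ divergence shows that each contributes at most $32\Delta^2/\rho$, in either direction. The chain rule and Pinsker's inequality, averaged over the two directions, give $\mathrm{TV}_i^2\le16\Delta^2\,\mathbb EQ_i/\rho$ under the same conditioning.

By Jensen's inequality, the average of $\mathrm{TV}_i$ over $i$ and the other signs is at most $4\Delta\sqrt{\bar Q/(\rho b)}=1/4$. The average regret is therefore at least
$$\frac{\Delta bn_0}4\ge\frac{BL}{512}\sqrt{\frac\rho{\bar Q}}.\qquad\square$$

## Appendix 4: The lower bound from rare positives

In this construction the comparator gains only a little on each positive example. An improper learner could offset that gain by recognizing even a small fraction of the positives. We therefore show that, with high probability, no new instance ever looks likely to be positive.

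**Lemma 5** *Under the assumptions of Theorem 5, if $K\ge176000\,\Lambda^6$ then $V_\rho\ge c\rho B\sqrt K\,T/(Q\Lambda^{11/2})$.*

*Proof* **Parameters.** The assumptions give $B^2\le K\le Q/\rho$. Set
$$m=\Big\lfloor\frac K{22000\Lambda^5}\Big\rfloor,\qquad k=14m,\qquad l=8\Lambda,\qquad r=24kl\Lambda^3,\qquad\gamma=\frac B{2\sqrt{\Lambda K}}.$$
Then $m\ge8\Lambda$, $rl=21504\,m\Lambda^5\le K-1$ and $1/Q\le\gamma\le1/2$.

Let $h$ be the least integer for which $\mu:=(1-1/l)^h\le m/Q$. Then $h\le l\Lambda$ and $\mu\ge m/(2Q)\ge1/Q$.

**The sequence.** Draw $\theta$ uniformly from $[l]^r$. A *pattern* consists of $h$ independent uniform pairs $(i,v)\in[r]\times[l]$. It is positive if $v\ne\theta_i$ for all its pairs, and negative otherwise. For every $\theta$, it is positive with probability $\mu$. Its instance is
$$\mathbf x=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt h}\sum_{(i,v)}\mathbf e_{i,v}\Big),$$
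where the sum runs over its distinct pairs. This vector lies in the unit ball and uses $rl+1\le d$ coordinates.

Split the rounds into $N=\min\{T,Q^3\}$ consecutive groups with lengths $n_j\in\{\lfloor T/N\rfloor,\lceil T/N\rceil\}$. Note that $n_j-1\le T/Q^3$. Each group repeats one independently drawn pattern with its label.

**The comparator.** Measure *gain* as the loss saved relative to the constant score $-1$. Let
$$\mathbf u_\theta=\sqrt2\Big((\gamma-1)\mathbf e_0-\gamma\sqrt h\sum_i\mathbf e_{i,\theta_i}\Big).$$
Its squared norm is at most $2+2\gamma^2hr\le2+B^2/2\le B^2$. It scores $-1+\gamma$ on positives and at most $-1$ on negatives. Its expected gain is therefore $\rho\gamma\mu T$.

**What the learner knows.** Fix the learner's random bits. The *history* before group $j$ consists of the earlier patterns and the labels of the earlier queried groups. Given the history, $\theta$ is uniform on the set of values consistent with it. Call the history *rich* if that set has prior probability at least $e^{-2k\Lambda}$.

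Let $\Pi_j$ be the probability that group $j$ is positive, given its history and its pattern. Call the group *safe* if $\Pi_j\le e^2\mu$. We first claim that
$$\Pr(\text{group }j\text{ is unsafe}\mid\text{history})\le2e^{-l}\quad\text{for every rich history}.\tag{12}$$

Draw $\theta^1,\dots,\theta^l$ independently from the posterior. Let $F$ be the fraction of pairs $(i,v)$ with $v\notin\{\theta^1_i,\dots,\theta^l_i\}$. Averaging over the fresh pattern gives $\mathbb E[\Pi_j^l\mid\text{history}]=\mathbb EF^h$.

If the draws came from the prior, $F$ would be an average of $r$ independent variables in $[0,1]$ with mean $f_0=(1-1/l)^l\ge1/4$. Hoeffding's inequality would give
$$\Pr\big(F>f_0(1+1/\Lambda)\big)\le e^{-r/(8\Lambda^2)}=e^{-3kl\Lambda}.$$
For a rich history, the joint density of the posterior draws relative to the prior is at most $e^{2kl\Lambda}$. The same event thus has probability at most $e^{-kl\Lambda}\le\mu^l$. Outside it, $F^h\le\mu^le^{h/\Lambda}\le(e\mu)^l$. Hence $\mathbb EF^h\le2(e\mu)^l$, and Markov's inequality proves (12).

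**With high probability all groups are safe.** If there is a first unsafe group, one of three events occurs.

1. More than $k$ safe queried groups are positive. Let $X$ count such groups. The history and pattern of a group determine whether it is safe and whether it is queried. At most $Q$ groups are queried, so $\mathbb Ee^X\le\exp((e-1)e^2\mu Q)\le e^{13m}$. Thus $\Pr(X>k)\le e^{-m}$.
2. Some history with at most $k$ positive answers is not rich. Given the patterns, a history is determined by the positions of its positive answers. There are at most $(Q+1)^k\le e^{k\Lambda}$ such histories before each group. This event has probability at most $Ne^{-k\Lambda}$.
3. Some group with a rich history is unsafe. By (12), this has probability at most $2Ne^{-l}$.

Since $m,l\ge8\Lambda$ and $N\le Q^3$, these probabilities sum to at most $4Q^{-5}$.

**The learner's gain.** The gain on round $t$ is $c_ty_t(1+p_t)$. Condition on the history and pattern of a safe group. Then $\Pi_j\le e^2m/Q\le1/(\rho+1)$, so $c_ty_t$ has nonpositive conditional mean.

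The scores in the group up to and including the round of its first query are determined by the conditioning. Their expected gain is therefore nonpositive. If the group is queried, each of its at most $T/Q^3$ later rounds has expected gain at most $2\rho e^2\mu$. At most $Q$ groups are queried, and a round in an unsafe group gains at most $2\rho$. The total expected gain is thus at most
$$15\rho\mu T/Q^2+8\rho T/Q^5 .$$

**Admissibility.** The number of positive groups is binomial with mean $\mu N\ge m/2$. It exceeds $4\mu N$ with probability at most $e^{-2\mu N}\le Q^{-8}$. Otherwise at most $8\mu T$ rounds are positive, and the vector $-\sqrt2\,\mathbf e_0$ has loss at most $16\rho\mu T\le L$. Sequences with $L^*>L$ therefore contribute at most $2\rho TQ^{-8}$ to the average regret.

Now average over the learner's random bits. Since $\gamma,\mu\ge1/Q$ and $Q\ge K\ge176000$, some admissible sequence has regret at least
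$$\rho T\Big(\gamma\mu-\frac{15\mu}{Q^2}-\frac8{Q^5}-\frac2{Q^8}\Big)\ge\frac{\rho\gamma\mu T}2\ge\frac{\rho BmT}{8Q\sqrt{\Lambda K}}\ge\frac{c\rho B\sqrt K\,T}{Q\Lambda^{11/2}}.\qquad\square$$
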